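\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{eucal}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\while}{\texttt{while}\ }
\newcommand{\Do}{\ \texttt{do}\ }
\newcommand{\Skip}{\texttt{skip}}
\newcommand{\fix}{\texttt{fix}}
\renewcommand{\top}{\mathsf{T}}
\renewcommand{\bot}{\mathsf{F}}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\SPDL}{\mathsf{SPDL}}
\newcommand{\Right}{\mathsf{right}}
\newcommand{\Up}{\mathsf{up}}
\newcommand{\Last}{\mathsf{last}}
\newcommand{\Level}{\mathsf{level}}
\newcommand{\Row}{\mathsf{row}}
\newcommand{\Column}{\mathsf{column}}
\newcommand{\Face}{\mathsf{face}}
\newcommand{\Onward}{\mathsf{onward}}
\newcommand{\Local}{\mathsf{local}}
\newcommand{\Neon}{\mathsf{neon}}
\newcommand{\Wall}{\mathsf{wall}}
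\newcommand{\Full}{\mathsf{full}}

\begin{document}

\title[A single reversible equivalence]{A single reversible straight-line equivalence is either decidable or highly undecidable.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goldblatt and Jackson showed that propositional dynamic logic becomes $\Pi^1_1$-hard once it can test programs for equivalence. We determine exactly which single tests $p\bowtie q$ have this effect, when $p$ and $q$ are straight-line programs and atomic programs are reversible (injective partial functions, with converses). If $pq^{-1}$ is a power of a primitive element of the free group, then validity is in \texttt{EXPTIME}. In every other case validity is $\Pi^1_1$-complete, already for well-structured programs, and the finitely valid propositions are not recursively enumerable. Without reversibility, we obtain a similar dichotomy for the deterministic models in which one straight-line program is equivalent to \texttt{skip} at every state. An example shows that over deterministic models it can be highly undecidable to test an equivalence that it is decidable to assume.
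\end{abstract}

\maketitle

\section{Introduction}
Propositional dynamic logic ($\PDL$) knows nothing about how its atomic programs interact. It cannot say that one instruction undoes another, or that two instructions may be executed in either order. This ignorance is what allows models to be unravelled into trees, and it is a large part of why the logic is decidable.

Goldblatt and Jackson \cite{GJ} added a proposition $p\bowtie q$, true at the states where $p$ and $q$ have the same outcomes, and wrote $\fix(p)$ for $p\bowtie\Skip$. Building on Harel's tiling method \cite{Har}, they proved that $\fix$ makes validity $\Pi^1_1$-hard and leaves finite validity without an axiomatisation. Their proof needs very few instances of $\fix$. Four of them say that $\mathsf S$ and $\mathsf W$ are inverse to $\mathsf N$ and $\mathsf E$, and the remaining two close a square. So if programs are reversible to begin with, one instance is enough, namely the commutator $\fix(a\comp b\comp a^{-1}\comp b^{-1})$. Nakamura \cite{Nak} has since obtained $\Pi^0_1$-completeness for a much smaller fragment, with two atomic programs and no nested modalities, again by building a square grid.

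How much of this depends on the commutator? Many equations offer no square grid: the groups defined by $ab=baa$ and by $aabbcc=1$ have no subgroup $\mathbb Z\times\mathbb Z$. The closest known results concern Cayley graphs. Kuske and Lohrey \cite{KL} showed that the monadic second order theory of a Cayley graph is decidable only for virtually free groups, and Ballier and Stein \cite{BS} asked the same of the domino problem. That problem is undecidable on Baumslag--Solitar groups \cite{AK} and on hyperbolic groups that are not virtually free \cite{Bar}. Together with the recently announced proof of Gersten's conjecture \cite{OAI}, these results cover all one-relator groups that are not virtually free, and they would give plain undecidability in our setting. They do not give hardness beyond the first level of the arithmetical hierarchy, and they do not address finite models.

In this article we classify all single tests $p\bowtie q$ between straight-line programs over reversible models. Both theorems of \cite{GJ} hold for the test unless $pq^{-1}$ is a power of a primitive element of the free group. In the exceptional case, where a change of basis turns the equation into $a^k=1$, validity is in \texttt{EXPTIME}. Whitehead's algorithm tells the two cases apart. The lower bound does not use Gersten's conjecture or the results on the domino problem. We show directly that every one-relator group that is not virtually free contains a stack of parallel rays, which we call a \emph{sheet}. A sheet may stretch or shrink irregularly from one ray to the next, but well-structured programs can still follow a tiling across it.

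The same argument applies to models that are not reversible, or not even deterministic. For every straight-line program $w$, we determine whether $\PDL$ is decidable over the deterministic models in which $w$ is everywhere equivalent to $\Skip$. For the \emph{test} $\fix(w)$ over non-reversible models we prove lower bounds but do not obtain a full classification. A final example shows that the boundary there lies in a different place.

\section{Program constructions}
Fix a finite nonempty set $A$ of atomic programs. A \emph{frame} interprets each of them as a binary relation on a set of states, and a \emph{model} adds a valuation of the propositional variables; see \cite{HKT}. We write $x\cdot p$ for the set of outcomes of the program $p$ at the state $x$. Thus $p\bowtie q$ is true at $x$ when $x\cdot p=x\cdot q$, and $\fix(p)$ is true at $x$ when $x\cdot p=\{x\}$.

A model is \emph{deterministic} if its atomic programs are partial functions, and \emph{reversible} if they are injective partial functions. Over reversible models, and only there, we also allow the converse $a^{-1}$ of each $a\in A$ as an atomic program. A \emph{straight-line program} is a composite of atomic programs. We treat it as a word, with $\Skip$ as the empty word. For straight-line programs over reversible models we have
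\[
p\bowtie q\ \equiv\ \fix(pq^{-1})\vee([p]\bot\wedge[q]\bot),\qquad
\fix(pq^{-1})\ \equiv\ (p\bowtie q)\wedge\langle p\rangle\top .
\]
It is therefore enough to study a single test $\fix(w)$.

Let $\PDL[w]$ be $\PDL$ with the one additional proposition $\fix(w)$. This proposition is a constant: nothing may be substituted for the letters of $w$. The strict fragment $\SPDL[w]$ builds programs from atomic programs and $\Skip$ using only composition, \texttt{if-then-else} and \texttt{while-do}, with arbitrary propositions as guards. As in \cite{GJ}, we may use $[p^*]\alpha$ in the strict fragment as an abbreviation for $[\while\alpha\Do p]\bot$, and $\langle p^*\rangle\alpha$ for its dual.

Over each class of models considered below, a satisfiable proposition has a countable model, so validity is in $\Pi^1_1$. Only hardness will need proof.

\section{Tilings}
A \emph{tile set} is a finite set $\mathcal T$ with binary relations $\sim_h$ and $\sim_v$, a start tile $T_0$, and a subset of \emph{neon} tiles (the term is from \cite{GJ}). A \emph{tiling} of the quadrant or of a finite rectangle is a map $\tau$ into $\mathcal T$ with $\tau(0,0)=T_0$, such that $\tau(k,i)\sim_h\tau(k+1,i)$ and $\tau(k,i)\sim_v\tau(k,i+1)$ wherever these are defined. A \emph{wall} is a tile that is related to itself by both relations and to no other tile, in either direction, by $\sim_v$.

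\begin{itemize}
\item {\bf Tiling Fact 1.} It is $\Sigma^1_1$-complete to decide whether a tile set admits a tiling of the quadrant with infinitely many neon tiles in the first column.
\item {\bf Tiling Fact 2.} Given a tile set with a designated wall, and with $T_0$ not neon, it is $\Sigma^0_1$-hard to decide whether some finite rectangle has a tiling with a neon tile at the top left and only the wall in the last column.
\end{itemize}

The first fact is due to Harel \cite{Har}. The second is the halting problem in disguise. Take a Turing machine on a one-way tape that returns to the first cell before halting, and use the usual tiles, for which $T_0$ forces successive rows to show successive configurations \cite{Rob}. Make the tiles showing the halting state neon. Add a wall, and allow it to the right of any tile whose right edge is not being crossed by the head. A rectangle of the required kind is then a halting computation on a finite stretch of tape.

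\section{Sheets}
An element of a free group is \emph{primitive} if it belongs to some basis. We count the identity as a power of a primitive element. For a word $w$, let $G_w$ be the group $\langle A\mid w=1\rangle$. We use four facts from group theory.

\begin{itemize}
\item {\bf Group Fact 1.} $G_w$ is virtually free if and only if $w$ is a power of a primitive element of the free group on $A$.
\item {\bf Group Fact 2.} There is a chain of finitely generated groups $G_w=G_0\geq G_1\geq\dots\geq G_n$ in which $G_n$ is finite cyclic and each $G_i$ with $i<n$ is an HNN extension of $G_{i+1}$ along finitely generated free subgroups. This is the Magnus--Moldavanski\u{\i} hierarchy, in the form given by Masters \cite{Mas} and Linton \cite{Lin}.
\item {\bf Group Fact 3.} A one-relator group with torsion is hyperbolic \cite{New}. An HNN extension of a finitely generated free group along finitely generated subgroups is hyperbolic, provided there is a bound on the lengths of the paths in its Bass--Serre tree that are fixed pointwise by a nontrivial element \cite{BF,Kap}.
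\item {\bf Group Fact 4.} The hyperbolic plane embeds quasi-isometrically in every hyperbolic group that is not virtually free \cite{BK}.
\end{itemize}

Group Fact 1 follows from classical results in \cite{LS}. A power of a primitive element defines a free product of cyclic groups, which is virtually free. Conversely, write $w=u^k\neq1$ with $u$ not a proper power. The torsion elements of $G_w$ are the conjugates of powers of $u$, so killing them yields $G_u$. Killing the torsion of a finitely generated virtually free group yields a free group, and by a theorem of Whitehead $G_u$ is free only if $u$ is primitive.

A \emph{sheet} in a group $G$ consists of an injection $\sigma\colon\omega\times\omega\to G$ and nondecreasing maps $m_i\colon\omega\to\omega$ with $m_i(0)=0$, for which there are a finite set $S\subseteq G$ and an integer $L$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:sheet}
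\begin{gathered}
\sigma(i,j)^{-1}\sigma(i,j+1)\in S,\qquad \sigma(i,j)^{-1}\sigma(i+1,m_i(j))\in S,\\
m_i(j+1)-m_i(j)\leq L.
\end{gathered}
\end{equation}
We think of $\sigma(i,j)$ as position $j$ of row $i$, lying beneath position $m_i(j)$ of row $i+1$. Sheets are related to the orbit graphs of \cite{ABM} and the towers of graphs of \cite{Bar}, but they need have no uniform rate of expansion.

\begin{prop}\label{prop:sheet}
If $w$ is not a power of a primitive element, then $G_w$ contains a sheet.
\end{prop}
\begin{proof}
First let $G$ be any hyperbolic group that is not virtually free. For an integer $K\geq2$, consider the points $(jK^{1-i},K^{-i})$ of the upper half-plane, and put $m_i(j)=Kj$. Distinct points are at distance at least $\log K$. The distance from a point to the next in its row is constant, as is the distance from position $j$ of row $i$ to position $Kj$ of row $i+1$. For large $K$ the embedding of Group Fact~4 is injective on these points, and it carries them to a sheet.

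By Group Facts 1 and 3 we may now assume that $G_w$ is torsion free. Let $G$ be the last group in the chain of Group Fact~2 that is not virtually free. It suffices to find a sheet in $G$. The next group $H$ in the chain is virtually free and torsion free, hence free. Thus
\[
G=\langle H,t\mid t^{-1}ct=\psi(c)\ (c\in C)\rangle
\]
for a finitely generated $C\leq H$ and an embedding $\psi\colon C\to H$. The Bass--Serre tree has the cosets $gH$ as vertices, and an edge $gC$ joining $gH$ to $gtH$. If $G$ is hyperbolic we are done. So by Group Fact~3 we may assume that arbitrarily long paths in this tree are fixed by nontrivial elements.

Let $\delta$ be the word metric on $G$ given by $t$ and a basis of $H$. Each coset $gH$ is a copy of the Cayley tree of $H$. Balls in $G$ are finite, so there is a function $\rho$ such that two points of one coset at $\delta$-distance at most $r$ are at distance at most $\rho(r)$ in that tree. A nontrivial element $z$ fixing the vertex $gH$ acts on the tree $gH$ by translation along an axis.

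We claim that there is a constant $D$, independent of $z$, such that whenever $z\neq1$ fixes an edge $gC$, its axes in $gH$ and $gtH$ are within Hausdorff distance $D$. Write $z=gcg^{-1}$ with $c\in C$, and let $\ell$ be the axis of $c$ in a fixed Cayley tree of $C$. Finitely generated subgroups of free groups are undistorted, so $\ell$ and $\psi(\ell)$ are quasi-geodesics in $H$ with constants independent of $c$. They are therefore uniformly close to the axes of $c$ and $\psi(c)$ in $H$. Hence the two axes of $z$ are uniformly close to $g\ell$ and to $gt\psi(\ell)=g\ell t$, which are within distance $1$ of each other. This proves the claim.

Now let $z\neq1$ fix a path with $n+1$ vertices. Parametrise its axes in these cosets as $\gamma_0,\dots,\gamma_n\colon\mathbb Z\to G$, in the direction of translation, choosing the origins in turn so that $\delta(\gamma_i(0),\gamma_{i+1}(0))\leq D$. Put $\sigma(i,j)=\gamma_i(j)$ for $j\geq0$. This map is injective because the cosets are distinct.

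To define $m_i$, choose integers $f(j)$ with $f(0)=0$ and $\delta(\gamma_i(j),\gamma_{i+1}(f(j)))\leq D$. Then $|f(j+1)-f(j)|\leq L$, where $L=\rho(2D+1)$. Also $f$ is unbounded above, since $z^k\gamma_i(0)$ is within $D$ of $z^k\gamma_{i+1}(0)$ for every $k$. Let
\[
m_i(j)=\max\{f(0),\dots,f(j)\}.
\]
This is nondecreasing, with increments at most $L$. Given $j$, take $j'\leq j$ with $f(j')=m_i(j)$, and the least $j''\geq j$ with $f(j'')\geq m_i(j)$. Then $0\leq f(j'')-f(j')\leq L$, so $\delta(\gamma_i(j'),\gamma_i(j''))\leq 2D+L$. Hence $j-j'\leq j''-j'\leq\rho(2D+L)$, and
\[
\delta\bigl(\gamma_i(j),\gamma_{i+1}(m_i(j))\bigr)\leq\rho(2D+L)+D .
\]

We have produced $n+1$ rows satisfying \eqref{eq:sheet}, with $S$ and $L$ independent of $n$. Translate them so that $\sigma(0,0)=1$. Each of $\sigma(i,j)$ and $m_i(j)$ then takes only finitely many values as $n$ varies, so some subsequence converges pointwise. Its limit is a sheet.
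\end{proof}

\section{Main argument}
We first isolate what is needed from the tests. Say that some tests \emph{enforce} a group $G$ over a class $\mathscr C$ of models if there are a finite set $B$ of straight-line programs, a monoid homomorphism $s\mapsto\bar s$ from the free monoid $B^*$ onto $G$, and loop-free, variable-free propositions $\varepsilon_r$ ($r\in\omega$) built from the tests, with the following properties.
\begin{itemize}
\item[(E1)] If $\varepsilon_r$ is true at a state $x$ of a model in $\mathscr C$, then every $s\in B^*$ of length at most $r$ has exactly one outcome at $x$, and this outcome depends only on $\bar s$.
\item[(E2)] There is a deterministic \emph{standard frame}, all of whose models lie in $\mathscr C$, and whose states include the elements of $G$. At each $g\in G$, every $\varepsilon_r$ is true and every $b\in B$ leads to $g\bar b$.
\end{itemize}

Suppose that $G$ is enforced and contains a sheet. We may take $L\geq\max\{2,|S|\}$. Since $\sigma$ is injective, the fibres of $m_i$ have at most $|S|$ elements, and so
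\begin{equation}\label{eq:distortion}
\lfloor j/L\rfloor\leq m_i(j)\leq Lj .
\end{equation}
For each $g\in S$ choose a word $\hat g\in B^*$ with value $g$, and let $r$ be $L+1$ times the greatest length of these words. None of this depends on the tile set $\mathcal T$, which we now encode. Each tile will be spread over a block of consecutive positions in a row. The blocks will grow fast enough that the distortion \eqref{eq:distortion} cannot separate a block from the one above it.

{\bf Step 0.} Moving in the sheet. We use propositional variables to give each state a \emph{label} $(e,n,d)\in S\times S\times\{0,\dots,L\}$, a \emph{colour} in $\mathbb Z_{L+3}$, and a \emph{tile}. The coding is chosen so that every valuation gives each state exactly one of each. Using nested conditionals, let $\Right$ be the program that runs $\hat e$, and $\Up$ the program that runs $\hat n$, where $(e,n,d)$ is the current label. Let $\Last$ say that $\Right$ leads to a state whose colour is greater by $1$. Let $\Level$ say that $\Up$ leads to a state of the same colour.

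{\bf Step 1.} Matching tiles. Let $T$ be the current tile. The proposition $\Row$ says that $\Right$ leads either to a state with the same colour and tile, or to a state with colour greater by $1$ and a tile $T'$ with $T\sim_hT'$. The proposition $\Column$ says that $\Up$ leads either to a state whose colour differs by $\pm1$, or to a state with the same colour and a tile $T'$ with $T\sim_vT'$. Like $\Last$ and $\Level$, these are finite disjunctions over colours and tiles.

{\bf Step 2.} Closing a face. In place of a square we use the proposition $\Face$, which is the disjunction of all the propositions
\[
\lambda\wedge\langle\Right\rangle\lambda'\wedge\bigwedge_{k<d}\langle\Up\comp\Right^k\rangle(\mu_k\wedge\Row),
\]
where $\lambda=(e,n,d)$, $\lambda'=(e',n',d')$ and $\mu_k=(e_k,n_k,d_k)$ are labels such that $en'=ne_0\cdots e_{d-1}$ in $G$.

{\bf Step 3.} Making progress. Every block must end, and must meet the block above it. Put
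\begin{align*}
\Onward&:=\langle\Right^*\rangle\Last\wedge\bigl(\Last\Rightarrow\langle\Right\comp\while\neg(\Level\vee\Last)\Do\Right\rangle\Level\bigr),\\
\Local&:=\varepsilon_r\wedge\Row\wedge\Column\wedge\Face\wedge\Onward .
\end{align*}

The \emph{blocks} of a path of $\Right$ steps are its maximal segments of constant colour, numbered from $0$. If each step has a unique outcome and starts at a state satisfying $\Row$, then each block carries a single tile, and consecutive tiles match horizontally. We call such a path \emph{proper}.

\begin{lem}\label{lem:strip}
In a model from $\mathscr C$, let $x_0,\dots,x_J$ be a path of $\Right$ steps with blocks $0,\dots,K$. Suppose that $\Local$ holds at every $x_j$, and $\Level$ at $x_0$ and $x_J$. Then the path is proper, and each of its blocks contains a state satisfying $\Level$. Moreover, the outcome of $\Up$ at $x_0$ begins a proper path with blocks $0,\dots,K$, and the tiles on corresponding blocks of the two paths match vertically.
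\end{lem}
\begin{proof}
The path is proper by (E1) and $\Row$. Its first and last blocks contain $\Level$ states by assumption. For any other block, apply $\Onward$ at the end of the preceding block.

Let $d_j$ be the third entry of the label of $x_j$, and put $m(j)=d_0+\dots+d_{j-1}$. By $\Face$ and (E1), the programs $\Right\comp\Up$ and $\Up\comp\Right^{d_j}$ have the same outcome at $x_j$. Each step of the second has a unique outcome, and each of its $\Right$ steps starts at a state satisfying $\Row$. So there is a proper path $y_0,\dots,y_{m(J)}$ such that $\Up$ takes $x_j$ to $y_{m(j)}$.

Let $\Delta(j)$ be the block number of $y_{m(j)}$ minus the block number of $x_j$. Then $\Delta(0)=0$ and $-1\leq\Delta(j+1)-\Delta(j)\leq L$. As $x_0$ and $y_0$ have the same colour, $\Column$ shows that $\Delta(j)$ is congruent to $-1$, $0$ or $1$ modulo $L+3$. The only such integers in $[-2,L+1]$ are $-1$, $0$ and $1$. By induction, then, $\Delta(j)\in\{-1,0,1\}$ for all $j$. It follows that $\Delta(j)=0$ whenever $\Level$ holds at $x_j$. In particular the upper path has blocks $0,\dots,K$, and applying $\Column$ at a $\Level$ state of each block gives the vertical matches.
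\end{proof}

\begin{prop}\label{prop:hard}
Suppose that some tests enforce, over $\mathscr C$, a group containing a sheet. Then validity over $\mathscr C$ is $\Pi^1_1$-hard for strict $\PDL$ with these tests. If $\mathscr C$ is also closed under restriction to subsets of states, then validity over the finite models in $\mathscr C$ is not recursively enumerable.
\end{prop}
\begin{proof}
Let $\alpha_0$ say that the current tile is $T_0$, and let $\Neon$ say that it is neon. Put
\[
\gamma:=\alpha_0\wedge[\Up^*]\bigl(\Level\wedge[\Right^*]\Local\wedge\langle\Up^*\rangle\Neon\bigr).
\]
We show that $\gamma$ is satisfiable in $\mathscr C$ exactly when $\mathcal T$ has a tiling as in Tiling Fact~1.

Suppose that $\gamma$ is true at $x$. By (E1) and induction, $\Up^i\comp\Right^j$ has a unique outcome at $x$. For fixed $i$ these outcomes form a proper path, which we call row $i$. By $\Onward$ it has infinitely many blocks and infinitely many $\Level$ states. Let $\tau(k,i)$ be the tile on block $k$ of row $i$. Lemma~\ref{lem:strip} shows that $\tau$ is a tiling, and the last conjunct of $\gamma$ puts infinitely many neon tiles in its first column.

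Conversely, let $\tau$ be such a tiling. In the standard frame, label $\sigma(i,j)$ by the three quantities in \eqref{eq:sheet}. Then $\Right$ leads from $\sigma(i,j)$ to $\sigma(i,j+1)$, and $\Up$ leads to $\sigma(i+1,m_i(j))$. Put $b_0=0$ and $b_k=L^{3k}$ for $k\geq1$. When $b_k\leq j<b_{k+1}$, give $\sigma(i,j)$ the colour $k$ modulo $L+3$ and the tile $\tau(k,i)$. These assignments are consistent because $\sigma$ is injective. By \eqref{eq:distortion}, $\Up$ changes the block number by at most $1$, and it preserves the block number at $j=0$ and at each $j=L^{3k+1}$. Hence $\Local$ holds throughout the sheet, and $\gamma$ is true at $\sigma(0,0)$.

For finite models, take an instance of Tiling Fact~2. Let $\Wall$ say that the current tile is the wall, and put
\begin{align*}
\Full&:=\Level\wedge\langle\while\Local\wedge\neg(\Wall\wedge\Level)\Do\Right\rangle\Local,\\
\gamma'&:=\alpha_0\wedge\langle\while\Full\wedge\neg\Neon\Do\Up\rangle\Neon .
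\end{align*}
Suppose that $\gamma'$ is true somewhere, with the outer loop making $h$ steps. Then $h\geq1$, since $T_0$ is not neon. For each $i<h$, the loop in $\Full$ traces a path in row $i$ to which Lemma~\ref{lem:strip} applies. Its last block, numbered $K_i$ say, carries the wall. No earlier block does, since each contains a $\Level$ state at which the loop would have stopped. The wall matches only itself vertically, so the first wall block of row $i+1$ also has number $K_i$. Thus all the $K_i$ are equal, and rows $0,\dots,h$ give the required rectangle.

Conversely, take such a rectangle, with top row $h$. We may assume that no lower row begins with a neon tile. Extend it to the right by walls, put arbitrary tiles above it, and decorate the standard frame as before. Then $\Local$ holds in all rows below $h$, so $\gamma'$ is true at $\sigma(0,0)$. Evaluate $\gamma'$ there by running the programs that occur in it. Every loop that is run halts: those in $\Onward$ by the end of a block, the one in $\Full$ by the end of the first wall block, and the outer one at row $h$. The frame is deterministic, so the evaluation visits only finitely many states. It gives the same answer in the restriction of the model to those states.

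Finite satisfiability is therefore $\Sigma^0_1$-hard, and finite validity is not recursively enumerable.
\end{proof}

\begin{thm}\label{thm:main}
Let $w$ be a straight-line program, and consider reversible models.
\begin{enumerate}
\item If $w$ is a power of a primitive element of the free group on $A$, then validity for $\PDL[w]$ is in \textup{\texttt{EXPTIME}}.
\item Otherwise, validity is $\Pi^1_1$-complete and finite validity is not recursively enumerable, for both $\SPDL[w]$ and $\PDL[w]$. If $w$ contains no converses, this remains true when converses are removed from the language.
\end{enumerate}
The same dichotomy holds for a single test $p\bowtie q$ between straight-line programs, with $w=pq^{-1}$.
\end{thm}
\begin{proof}
(2) By Propositions~\ref{prop:sheet} and~\ref{prop:hard}, it suffices to show that $\fix(w)$ enforces $G_w$. Let $B$ consist of the atomic programs and their converses, and take the Cayley graph of $G_w$ as the standard frame. Two words with the same value in $G_w$ are connected by insertions and deletions of $w$ and of words $bb^{-1}$ with $b\in B$. Given $r$, choose such a derivation for each pair of words of length at most $r$ with the same value. Let $r'\geq r$ bound the lengths of all words in these derivations, and put
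\[
\varepsilon_r:=\bigwedge_{|u|\leq r'}\langle u\rangle\fix(w).
\]
Where $\varepsilon_r$ is true, all these words are defined, and no step of a derivation changes the outcome. This gives (E1), and (E2) is clear.

If $w$ has no converses, let $B$ instead be the set of letters of $w$, and use the group $\langle B\mid w=1\rangle$. It contains a sheet, since a primitive element of the free group on $B$ is also primitive over $A$. As a monoid, this group is presented by setting all cyclic shifts of $w$ equal to $1$. If $w=st$ and $\langle t\rangle\fix(w)$ is true at $y$, then $y\cdot tst=y\cdot t\neq\varnothing$, so injectivity gives $y\cdot ts=\{y\}$. The same propositions $\varepsilon_r$, with $u\in B^*$ and $r'$ large enough, therefore work.

(1) We remove the test by three translations, each linear because $w$ is fixed.

First, the partial injections of a model can be extended to permutations of a larger set. Record the original domain of $a$ by a new variable $d_a$. Replace $a$ by $d_a?\comp a$, and $a^{-1}$ by $a^{-1}\comp d_a?$. Replace $\fix(w)$ by $\langle w'\rangle\top\wedge\fix(w)$, where $w'$ is the translation of $w$. Conversely, any permutations together with any sets $d_a$ define a reversible model. So we need only decide satisfiability over permutation models.

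Second, a permutation model is an action of the free group, so we may rewrite the atomic programs in terms of another basis. We may thus assume that $w=a^k$, with $a$ atomic and $k\geq0$. If $k=0$ the test can be replaced by $\top$, and the next translation is not needed.

Third, for $k\geq1$, introduce variables $c_{d,i}$ for $d\mid k$ and $0\leq i<d$, and let $c$ be their disjunction. Require at all reachable states that at most one of them holds, that $c\Leftrightarrow[a]c$, and that $c_{d,i}\Leftrightarrow[a]c_{d,i+1}$ for $i<d-1$. In the given proposition, replace $\fix(a^k)$ by $c$. Replace $a$ by the program $\tilde a$ that runs $a^{1-d}$ where some $c_{d,d-1}$ holds, and $a$ elsewhere. Replace $a^{-1}$ by the program that runs $a^{d-1}$ where some $c_{d,0}$ holds, and $a^{-1}$ elsewhere.

We claim that the given proposition has a permutation model exactly when the result, with the added requirements, is satisfiable on the Cayley tree of the free group. Given a permutation model, label each $a$-cycle of length $d\mid k$ by $c_{d,0},\dots,c_{d,d-1}$ in order. Then $\tilde a=a$, and $c$ agrees with $\fix(a^k)$. The translated proposition contains no $\fix$, so it stays true when the valuation is pulled back to the Cayley tree. Conversely, on the Cayley tree the requirements cut the states satisfying $c$ into segments labelled $c_{d,0},\dots,c_{d,d-1}$. The program $\tilde a$ permutes each segment cyclically and shifts the remaining $a$-lines. So $\tilde a$ is a permutation with the stated inverse, and $\tilde a^k$ fixes exactly the states satisfying $c$. This proves the claim.

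Finally, on the Cayley tree each atomic program is a move to a child or to the parent. A proposition of $\PDL$ thus translates into a two-way alternating tree automaton of polynomial size, and emptiness for such automata is in \texttt{EXPTIME} \cite{Var}.
\end{proof}

For example, $\fix(aabab)$ gives a decidable logic, since $aab$ and $ab$ form a basis of the free group on $a,b$. Rearranging its letters to $\fix(aaabb)$ gives a $\Pi^1_1$-complete one. So do $ab\bowtie baa$ and $\fix(aabbcc)$.

\section{Dropping reversibility}
From now on the language has no converses. In an arbitrary model, tests force determinism on those programs that they make invertible.

\begin{lem}\label{lem:monoid}
Let $W$ be a finite set of words over $A$, and let $M$ be the monoid presented by the relations $w=1$ for $w\in W$. Let $B$ be a finite set of words such that the submonoid they generate in $M$ is a group $G$. Then the tests $\fix(w)$, $w\in W$, enforce $G$ over the class of all models, with the right Cayley graph of $M$ as standard frame.
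\end{lem}
\begin{proof}
Let $\varepsilon_r$ be the conjunction of $[u]\fix(w)$ over $w\in W$ and all $u\in A^*$ of length at most $r'$, where $r'$ is to be chosen. Property (E2) is clear.

If $[u]\fix(w)$ is true at $x$, then $x\cdot uwu'=x\cdot uu'$ for every $u'$. So any two given words that are equal in $M$ have the same set of outcomes wherever $\varepsilon_r$ is true, once $r'$ is large. For each $s\in B^*$ of length at most $r$, choose a word $s'$ inverse to it in $M$. For large $r'$, the truth of $\varepsilon_r$ at $x$ also gives $x\cdot ss'=\{x\}$, and $y\cdot s's=\{y\}$ for every $y\in x\cdot s$. By the first equation there is some $y\in x\cdot s$, and $y\cdot s'\subseteq\{x\}$. By the second, $y\cdot s'$ is nonempty. Hence $x\cdot s=y\cdot s's=\{y\}$, which proves (E1).
\end{proof}

This tells us which words can take the place of the square in the argument of \cite{GJ}.

\begin{cor}\label{cor:square}
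Let $w$ be a word in $\mathsf N,\mathsf E,\mathsf S,\mathsf W$, read in the free group on $\mathsf N,\mathsf E$ with $\mathsf S=\mathsf N^{-1}$ and $\mathsf W=\mathsf E^{-1}$. Consider strict $\PDL$ over these four programs with the five tests
\[
\fix(\mathsf{NS}),\quad\fix(\mathsf{SN}),\quad\fix(\mathsf{EW}),\quad\fix(\mathsf{WE}),\quad\fix(w).
\]
If $w$ is not a power of a primitive element, then validity is $\Pi^1_1$-complete and finite validity is not recursively enumerable, over arbitrary or over deterministic models. Otherwise, validity is decidable over the models in which the five tests hold everywhere.
\end{cor}
\begin{proof}
The five relations present $G_w$ as a monoid, so the first claim follows from Lemma~\ref{lem:monoid} and Propositions~\ref{prop:sheet} and~\ref{prop:hard}. If the first four tests hold everywhere, then $\mathsf N$ and $\mathsf E$ are permutations with inverses $\mathsf S$ and $\mathsf W$. Over reversible models, $\PDL[w]$ can say that at every reachable state all atomic programs are defined and $\fix(w)$ holds. So the second claim follows from Theorem~\ref{thm:main}(1).
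\end{proof}

A single word may also supply its own inverses. Let $w$ be a nonempty word over $A$, and let $M_w$ be the monoid presented by $w=1$. Cut $w$ after every prefix that is invertible in $M_w$, and let $B$ be the set of the resulting \emph{pieces}. The \emph{piece word} $v$ is $w$ read as a word over the alphabet $B$. Adian proved that the pieces can be computed from $w$, and that they generate the group of units of $M_w$, with presentation $\langle B\mid v=1\rangle$; see \cite{Adi,Zha}. They generate it as a monoid, since every piece occurs in $v$.

\begin{thm}\label{thm:monoid}
Let $w$ be a nonempty word over $A$, with piece word $v$ over $B$.
\begin{enumerate}
\item If $v$ is a power of a primitive element of the free group on $B$, then validity for $\PDL$ is decidable over the deterministic models in which $\fix(w)$ holds everywhere.
\item Otherwise, validity over those models is $\Pi^1_1$-complete, already for strict $\PDL$. In this case validity for $\SPDL[w]$ is also $\Pi^1_1$-complete, and finite validity is not recursively enumerable, both over all deterministic models and over all models.
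\end{enumerate}
\end{thm}
\begin{proof}
(2) The group of units contains a sheet by Proposition~\ref{prop:sheet}, and it is enforced by Lemma~\ref{lem:monoid}. Each of the three classes contains all models on the Cayley graph of $M_w$, so Proposition~\ref{prop:hard} applies. In the first class, the test can be replaced by $\top$.

(1) Call a set $X\subseteq M_w$ \emph{admissible} if its complement is closed under right multiplication. Restricting the Cayley graph to a nonempty admissible set gives a deterministic frame in which $\fix(w)$ holds everywhere. Conversely, take a deterministic model in which $\fix(w)$ holds everywhere, and a state $x$. Sending all undefined transitions to a new absorbing state gives an action of $M_w$. The elements that do not take $x$ to the absorbing state form an admissible set. Pulling the valuation back to this set along $m\mapsto x\cdot m$ preserves all propositions of $\PDL$.

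Satisfiability is thus expressed by a monadic second order sentence about the Cayley graph of $M_w$. The group of units is virtually free by Group Fact~1, and Nyberg-Brodda \cite[Theorem~7.1]{NB} has shown that the monadic second order theory of the Cayley graph is then decidable.
\end{proof}

For instance, the pieces of $abbaab$ are its letters, and its group of units is the Baumslag--Solitar group $BS(1,-2)$. So both theorems of \cite{GJ} hold for this one test, although the group contains no $\mathbb Z\times\mathbb Z$.

One might hope to remove reversibility from Theorem~\ref{thm:main}(1), or to replace the assumption by the test in Theorem~\ref{thm:monoid}(1). A single example rules out both.

\begin{thm}\label{thm:example}
There is a word $w$ over five atomic programs that is primitive and is its own piece word, but for which validity in $\SPDL[w]$ is $\Pi^1_1$-complete, both over deterministic models and over all models.
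\end{thm}
\begin{proof}
Over the alphabet $B=\{x,y,z,c,d,e\}$, let $X_1,\dots,X_7$ be the words
\[
x,\quad ycy,\quad yczcy,\quad zdzd,\quad yeyd,\quad yexexcy,\quad y .
\]
Put $Z_1=X_1$ and $Z_{i+1}=Z_iX_{i+1}Z_i$, and let $v=Z_7$. Obtain the word $w$ over $\{a,b,c,d,e\}$ from $v$ by substituting $x=a$, $y=ba$ and $z=bba$.

A word that is both a prefix and a suffix of an invertible word is itself invertible. Working down from $Z_7=1$, we see that all $Z_i$ and $X_i$ are invertible in $M_v$. Hence so are $x$ and $y$, and then in turn $c$, $z$, $d$ and $e$. Thus $M_v$ is a group $G$. The substitution induces a homomorphism $M_v\to M_w$, so $a$, $ba$, $c$, $d$ and $e$ are invertible in $M_w$. Therefore the pieces of $w$ are its letters.

The elements $a$, $b$, $P=bacb$, $Q=bbad$ and $R=baeb^{-1}$ form a basis of the free group. After substitution, $X_1,\dots,X_7$ become
\[
a,\quad Pa,\quad PPa,\quad QQ,\quad RQ,\quad RRPa,\quad ba .
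\]
As $X_7$ is used just once in $v$, the basis element $b$ occurs just once in $w$. So $w$ is primitive.

On the other hand, $v$ is not a power of a primitive element. Its Whitehead graph has the letters of $B$ and their inverses as vertices, and an edge joining $s$ to $t^{-1}$ for each cyclic factor $st$ of $v$. The two lists of factors
\[
xe,\ ye,\ yd,\ zd,\ zc,\ xc\qquad\text{and}\qquad cy,\ cz,\ dz,\ dx,\ ex,\ ey
\]
give two disjoint hexagons covering all twelve vertices. The factors $xy$ and $yx$ join the hexagons by two disjoint edges. The graph is therefore connected and has no cut vertex. By Whitehead's lemma \cite{Sta}, $v$ lies in no proper free factor. So $G$ contains a sheet, by Proposition~\ref{prop:sheet}.

By Lemma~\ref{lem:monoid}, $\fix(v)$ enforces $G$. Property (E1) survives the substitution, since it holds for arbitrary relations. For (E2), take the states $G\times\{0,1,2\}$, identifying $g$ with $(g,0)$. Let $b$ take $(g,i)$ to $(g,i+1)$ for $i<2$. Let $a$ take $(g,0)$, $(g,1)$ and $(g,2)$ to $gx$, $gy$ and $gz$ respectively. Let $c$, $d$ and $e$ act on $G$ by right multiplication, and leave all other transitions undefined. This frame is deterministic, and on $G$ the programs $a$, $ba$ and $bba$ act as $x$, $y$ and $z$. So $\fix(w)$ enforces $G$, and Proposition~\ref{prop:hard} applies.
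\end{proof}

We leave open the classification of single tests $\fix(w)$ over all deterministic models. For two assumed equations, no effective classification can exist. The recent preprint \cite{Two} gives a computable family of two-relator groups, each either trivial or containing $\mathbb Z\times\mathbb Z$, with no algorithm to tell which. Over the permutation models satisfying the two relations, $\PDL$ is decidable in the first case, and is $\Pi^1_1$-complete in the second by Proposition~\ref{prop:hard}.

\end{document}
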